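# SIGNS SUFFICE: SIMPLER PROOFS OF RESCUE IN LORA MERGING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Two LoRA adapters can fail together and succeed once a third joins them. The main theorem of *Rescuers Matter* (Anonymous, 2027) shows that such rescues are abundant in a two-type softmax model. We prove it from one dichotomy: a coalition of one, two, or three adapters fails exactly when its type signs sum to zero. The proof uses no Lipschitz or second-order estimate, and it turns the theorem's counting and probability bounds into equalities. Signs also give a short proof of that paper's $2/n$ theorem, through the pigeonhole principle. Its general abundance theorem follows from one elementary averaging lemma, without the bounded-differences inequality. All three theorems are proved at full strength.

## 1 INTRODUCTION

A LoRA adapter is a low-rank weight update (Hu et al., 2022), and adapters can be merged by adding their updates (Ilharco et al., 2023). Anonymous (2027), cited below as RM, shows that a merge which violates a loss cap can be repaired by enlarging it. RM proves that these repairs can be abundant and that ruling them out can be costly. We ask how little is needed to prove both facts.

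Consider RM's attention classifier without noise. Each adapter strengthens a distracting token and favors one of two useful tokens, according to its sign. For two adapters of opposite sign, the distractor has weight $e^{0.5}$, while the useful tokens together have weight $1$. Three signs cannot cancel. In any triple, one useful token therefore has weight at least $e^3/2$, which by itself exceeds the distractor's $e^{1.5}$. Adding the noise tolerances to this comparison gives the proof.

**Abundance from one dichotomy.** RM's main result, its Theorem 1, treats singletons, opposite pairs, and their containing triples separately. We need only two cases: the signs cancel or they do not. These also cover same-type pairs and triples, so the number of rescued triples is determined exactly (Theorem 1).

**Exclusion from pigeonholes.** RM's Theorem 2 designs a quadratic with a distinguished rescuer and then finds vectors realizing it. We replace both steps by one update taken with alternating signs (Theorem 2).

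**General laws from one lemma.** RM's Theorem 3 and its Gaussian corollary rest on the inequalities of McDiarmid, Chernoff, and Anderson. One short calculation, given in full, replaces all three (Appendix A).

## 2 RELATED WORK

**Rescue in adapter merging.** The definitions, the attention model, its cancellation mechanism, and the three theorems are due to RM. We know of no proofs other than RM's, and Table 1 compares ours with those. On the empirical side, Javadli et al. (2027) observe that a larger merge can conceal an unsafe pair.

**Concentration by averaging.** Lemma 1 is classical in substance. It combines the exponential-moment method (Chernoff, 1952) with the averaging over disjoint blocks of Hoeffding (1963, Section 5). Janson (2004) extends that method to more general dependence, and Wang et al. (2017) remove its rounding loss. Only its application to rescue is ours.

**Signed sums.** The square of a signed sum is a familiar objective from number partitioning (Mertens, 1998). Recovering a Boolean quadratic from sets of size at most two is standard Möbius inversion, which we use as RM does.

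Table 1: Ingredients of the proofs. Results are numbered as in RM.

| Result | RM | This paper |
|---|---|---|
| Theorem 1 | Three cases; quadratic and Lipschitz bounds on $\log\cosh$; a numerical value of $\log\cosh 3$ | Two cases; $1+x\le e^x$ and $\log 2<0.7$ |
| Theorem 2 | A designed quadratic, then a realization checked coefficient by coefficient | Alternating signs; pigeonhole principle |
| Theorem 3 | Bounded differences (McDiarmid, 1989) and a Chernoff bound | Lemma 1, applied twice |
| Corollary 1 | A conditioned subbank, Gaussian mixtures, Anderson (1955), and Theorem 3 | One witness and Lemma 1 |

## 3 RESCUE THROUGH SIGN COUNTS

Fix base weights $W_0$ and updates $D_1,\dots,D_n$. A coalition $S\subseteq[n]$ has weights $W_0+\sum_{i\in S}D_i$. It is *feasible* if its loss is at most a given cap.

**Definition 1** (Rescue, after RM)**.** An adapter $k\notin P$ *rescues* an infeasible pair $P$ if $P\cup\{k\}$ is feasible. We then call $P\cup\{k\}$ a *rescued triple*, and write $N$ for the number of distinct rescued triples.

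In both constructions below, adapter $i$ has a type $s_i\in\{-1,+1\}$. Put $s(S)=\sum_{i\in S}s_i$, and let $n_+,n_-$ be the numbers of adapters of each type. A triple is *mixed* if it contains both types.

We use $1+x\le e^x$ and $\log2<0.7$. The latter holds because $e^{0.7}>1+0.7+0.7^2/2+0.7^3/6>2$.

### 3.1 Abundant rescue from a two-case comparison

RM's classifier attends to two useful tokens of value $+1$ and a distractor of value $-1$. Adapter $i$ has parameters $a_i,h_i$. With $Z_S=\sum_{i\in S}a_i$ and $H_S=\sum_{i\in S}h_i$, the unnormalized softmax weights are

$$\tfrac12e^{Z_S},\qquad \tfrac12e^{-Z_S},\qquad e^{H_S-b}.$$

RM realizes them in scaled dot-product attention with input $e_1\in\mathbb R^3$, query matrix $W_0=\operatorname{diag}(1,0,0)$, rank-one updates $D_i=(0,a_i,h_i)^\top e_1^\top$, and keys $\sqrt3(-\log2,\pm1,0)^\top$ and $\sqrt3(-b,0,1)^\top$.

The prediction is correct exactly when the useful tokens outweigh the distractor, that is, when the log-odds

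$$\Lambda(S)=H_S-b-\log\cosh Z_S \tag{1}$$

is negative. The classification error is zero or one, so at any cap in $[0,1)$ the feasible coalitions are the correct ones.

**Theorem 1** (Two-type abundance, with exact counts)**.** *Let $n\ge3$, $b=1.5$, $h_i\in[0.95,1.05]$, and $|a_i-3s_i|\le0.1$. Fix an error cap in $[0,1)$.*

1. *Each opposite-type pair has $\Lambda\ge0.275$. Every other coalition of size at most three has $\Lambda\le-0.35$. In particular, the base and all singletons are correct, and each opposite-type pair is rescued by all $n-2$ other adapters.*
2. *The rescued triples are exactly the mixed triples, and $N=n_+n_-(n-2)/2$.*
3. *If the types are iid with $\Pr(s_i=+1)=p\in(0,1)$, then $N/\binom n3\to3p(1-p)$ almost surely, and $\Pr(N>0)=1-p^n-(1-p)^n$.*

*Proof.* The base has $\Lambda=-1.5$. Let $1\le|S|\le3$.

If $s(S)\ne0$, then $|Z_S|\ge3-0.3$. The larger useful weight alone gives $\cosh Z_S\ge e^{2.7}/2>e^2$, so

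$$\Lambda(S)\le3.15-1.5-2=-0.35.$$

If $s(S)=0$, then $S$ is an opposite-type pair and $|Z_S|\le0.2$. Since $e^{0.2}\le1/(1-0.2)=1.25$, we have $\cosh Z_S\le(1.25+1)/2\le e^{0.125}$, so

$$\Lambda(S)\ge1.9-1.5-0.125=0.275.$$

This proves part 1 and shows that a triple is rescued exactly when it is mixed. Each of the $n_+n_-$ opposite-type pairs lies in $n-2$ triples, and each mixed triple contains two such pairs. This proves part 2.

Finally, $N/\binom n3=3n_+n_-/(n(n-1))$, and $n_+/n\to p$ almost surely by the law of large numbers. Also $N=0$ exactly when all types agree, which has probability $p^n+(1-p)^n$. □

RM's Theorem 1 has the same hypotheses. It asserts margins of $0.25$, convergence in probability, and lower bounds in place of the two equalities, so every one of its conclusions follows.

### 3.2 The cost of exclusion from alternating signs

A *policy* is a family of coalitions. It is *sound* if all its members are feasible, and *downward closed* if it contains every subset of each member. We compare three maximum coalition sizes:

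- $\mathrm{OPT}$ ranges over all feasible coalitions.
- $\mathrm{OPT}_{\mathrm{downward}}$ ranges over members of sound downward-closed policies.
- $\mathrm{OPT}_{\mathrm{signed}}$ ranges over coalitions at which the quadratic interpolant of the empty, singleton, and pair losses is at most the cap.

**Theorem 2** (The $2/n$ separation)**.** *Let $n\ge3$ and $\gamma>0$. There are rank-one updates of one $2\times2$ linear layer, one input–target example, and a cap $\tau$ such that the squared loss $L$ has Boolean degree exactly two, $L([n])=\tau-\gamma$, and*

$$\mathrm{OPT}_{\mathrm{downward}}=2=\frac2n\,\mathrm{OPT},\qquad \mathrm{OPT}_{\mathrm{signed}}=\mathrm{OPT}=n. \tag{2}$$

*The $1+n+\binom n2$ losses on sets of size at most two determine $L$ among functions of degree at most two. They also certify a sound downward-closed policy attaining size two. No such policy does better, even given all $2^n$ losses.*

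*Proof.* Take $W_0=I_2$, input and target $e_1$, and $D_i=\sqrt\gamma\,s_i\,e_1e_1^\top$ with $s_i=(-1)^i$. Then

$$L(S)=\gamma\,s(S)^2.$$

Set $\tau=L([n])+\gamma$, which is $\gamma$ or $2\gamma$. A coalition is feasible exactly when $|s(S)|\le1$. The full coalition has margin $\gamma$, so $\mathrm{OPT}=n$.

Among any three adapters, two share a sign and form an infeasible pair. Hence no sound downward-closed policy, however chosen, has a member of size three or more. The subsets of $\{1,2\}$ are all observed and feasible, and they form a policy attaining size two.

In membership indicators $u_i$, we have $L=\gamma\sum_iu_i+2\gamma\sum_{i<j}s_is_ju_iu_j$, which has degree two. Any function $Q$ of degree at most two has coefficients

$$Q(\varnothing),\qquad Q(i)-Q(\varnothing),\qquad Q(ij)-Q(i)-Q(j)+Q(\varnothing).$$

The interpolant is therefore unique and equals $L$, giving $\mathrm{OPT}_{\mathrm{signed}}=n$. □

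As in RM's example, the base and all singletons are feasible. Here every update has norm $\sqrt\gamma$ and the cap is at most $2\gamma$. For fixed $\gamma$, RM's example has a rescuer of norm $\Theta(n)$ and a cap of size $\Theta(n^2)$.

## 4 LIMITATIONS AND CONCLUSION

Two facts about three signs carry the explicit constructions. They cannot sum to zero, which gives abundant rescue. Two of them must agree, which gives the cost of exclusion.

The savings differ in size. RM's proof of Theorem 1 is already short and uses the same cancellation mechanism, so the gain there is modest: fewer cases and weaker tools yield an exact conclusion. For Theorem 2, the realization calculation disappears. For Theorem 3, we keep RM's outline and remove its reliance on martingale concentration. A reader who takes McDiarmid's and Chernoff's inequalities as given will find that proof no shorter.

RM's Corollaries 2–5, including its minimal dimension and cap, concern its particular quadratic. We neither reprove nor contradict them. We also do not treat its auxiliary selection theory or make claims about trained adapters.

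## A ONE AVERAGING LEMMA GIVES GENERAL ABUNDANCE

### A.1 The general score model

RM's general model has finitely many useful tokens with weights $\pi_j>0$ summing to one. Their score vectors $w_j$ span $\mathbb R^d$, $d\ge1$, and satisfy $\sum_j\pi_jw_j=0$. Adapter $i$ has coordinates $(h_i,z_i)\in\mathbb R\times\mathbb R^d$, and now $Z_S=\sum_{i\in S}z_i$. For $b>0$ and $1\le|S|\le3$, the log-odds is

$$\Lambda(S)=H_S-b-K(Z_S)+e_S,\qquad K(z)=\log\sum_j\pi_je^{w_j^\top z},\qquad |e_S|\le\eta. \tag{3}$$

A coalition is again correct when $\Lambda(S)<0$. We have $K(0)=0$, and convexity of the exponential gives $K\ge0$.

When $0<h_-\le h_i\le h_+$, fix a margin $\gamma>0$ and put

$$T_2=2h_--b-\gamma-\eta,\qquad T_3=3h_+-b+\gamma+\eta,$$

assuming $T_2>0$. Let $C_2=\{K\le T_2\}$ and $C_3=\{K<T_3\}$.

A pair $P$ is a *certified conflict* if $Z_P\in C_2$. An adapter $k\notin P$ is a *certified rescuer* of that conflict if $Z_P+z_k\notin C_3$. Substitution in (3) then gives $\Lambda(P)\ge\gamma$ and $\Lambda(P\cup\{k\})\le-\gamma$. Let $N_{\mathrm{cert}}\le N$ count the distinct triples arising in this way.

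### A.2 A lower tail from disjoint blocks

Write $c(p)=3p/20+p^2/8$.

**Lemma 1** (Block averaging, after Hoeffding)**.** *Let $X_1,\dots,X_n$ be independent and $1\le r\le n$. For each $r$-set $S\subseteq[n]$, let $A_S$ be an event determined by $(X_i)_{i\in S}$, with $\Pr(A_S)\ge p>0$. The fraction $U$ of these events that occur satisfies*

$$\Pr(U\le p/2)\le e^{-\lfloor n/r\rfloor c(p)}.$$

*Proof.* Put $m=\lfloor n/r\rfloor$. For a family $\mathcal B$ of $m$ disjoint $r$-sets, let $Y_{\mathcal B}$ count the sets in $\mathcal B$ whose events occur. These events are independent, so $\mathbb E\,2^{-Y_{\mathcal B}}\le(1-p/2)^m$.

Every $r$-set belongs to equally many families, so $mU$ is the average of $Y_{\mathcal B}$ over all $\mathcal B$. By convexity, $\mathbb E\,2^{-mU}\le(1-p/2)^m$. Markov's inequality and $\log(1-x)\le-x-x^2/2$ give

$$\Pr(U\le p/2)\le\bigl[2^{p/2}(1-p/2)\bigr]^m\le e^{m(0.35p-p/2-p^2/8)}=e^{-mc(p)}.\qquad\square$$

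### A.3 Counting conflicts and their rescuers

**Theorem 3** (General abundance)**.** *In the setting of Appendix A.1, let $n\ge3$ and let the $(h_i,z_i)$ be independent, with possibly different laws. Suppose $p_0,q_0>0$ satisfy*

$$\Pr(z_i+z_j\in C_2)\ge p_0\quad(i\ne j),\qquad \Pr(v+z_k\notin C_3)\ge q_0\quad(v\in C_2,\ k\in[n]).$$

*With probability at least*

$$1-e^{-np_0^2/8}-\binom n2e^{-(n-2)q_0/8}, \tag{4}$$

*there are at least $\frac{p_0}2\binom n2$ certified conflicts, every certified conflict has at least $\frac{q_0}2(n-2)$ certified rescuers, and $N_{\mathrm{cert}}\ge\frac{p_0q_0}4\binom n3$.*

*Proof.* Apply Lemma 1 with $r=2$ to the certified conflicts. Next fix a pair and condition on its two adapters. If it is a certified conflict, apply Lemma 1 with $r=1$ to the other $n-2$ adapters. By a union bound, the first two conclusions hold except with probability at most

$$e^{-\lfloor n/2\rfloor c(p_0)}+\binom n2e^{-(n-2)c(q_0)}. \tag{5}$$

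They imply the third, because a triple contains three pairs and $\binom n2(n-2)=3\binom n3$.

It remains to compare constants. For $n\le10$, the last term subtracted in (4) is at least $3/e>1$, so there is nothing to prove. For $n\ge11$, use $\lfloor n/2\rfloor\ge5n/11$, $c(p_0)\ge11p_0^2/40$, and $c(q_0)\ge q_0/8$ in (5). □

For fixed $p_0,q_0$, this gives $\Theta(n^2)$ certified conflicts and $\Theta(n^3)$ rescued triples with probability tending to one. For small $p_0$, the first exponent in (5) has order $np_0$, improving RM's $np_0^2$.

### A.4 Gaussian and other full-support laws

**Corollary 1** (One witness suffices)**.** *Take (3) with $e_S=0$ and no bounds on $h_i$. Let the $(h_i,z_i)$ be iid from a law giving positive mass to every open ball, such as a nondegenerate Gaussian. There is $\rho>0$ such that, for $n\ge3$, with probability at least $1-e^{-\lfloor n/3\rfloor c(\rho)}$, at least $\frac\rho2\binom n3$ triples are rescued and consist of individually correct adapters.*

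*Proof.* For $w_j\neq0$, we have $K(tw_j)\ge\log\pi_j+t\|w_j\|^2\to\infty$. Choose $z_3$ with $K(z_3)>5b/4$, and take $z_1=z_2=0$ and $h_1=h_2=h_3=3b/4$. Each singleton has $\Lambda\le-b/4$, while $\Lambda(12)=b/2$ and $\Lambda(123)<0$.

By continuity, these five strict signs persist on a product of three open balls, which has some probability $\rho>0$. Apply Lemma 1 with $r=3$, taking $A_S$ to be the event that the adapters of $S$, in index order, lie in this product. □

### A.5 Two types in higher dimension

RM's Theorem 4 is a vector version of the two-type regime. We include it for completeness, with essentially RM's argument. In the setting of Appendix A.1, let $R=\max_j\|w_j\|$ and suppose

$$\|z_i-s_ia\|\le\delta,\qquad h_+\le b-\gamma-\eta,\qquad 2R^2\delta^2\le T_2,\qquad \min\{K(a),K(-a)\}-3R\delta\ge T_3.$$

Singletons are correct because $K\ge0$. For an opposite-type pair $P$, the exponents $w_j^\top Z_P$ lie in $[-t,t]$ with $t=2R\delta$ and have $\pi$-mean zero. Bounding the exponential by its chord gives $e^{K(Z_P)}\le\cosh t\le e^{t^2/2}\le e^{T_2}$, so $P$ is a certified conflict.

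After any $k\notin P$ is added, each exponent is at least $w_j^\top(s_ka)-3R\delta$. Hence $K(Z_P+z_k)\ge T_3$, and $k$ is a certified rescuer. Every mixed triple is therefore rescued, and the count, limiting fraction, and occurrence probability in Theorem 1 hold as lower bounds.
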